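# A short proof of strong convergence of a monotone projection algorithm in a Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Bin Dehaish, Latif and Cho proposed a monotone projection algorithm for an arbitrary family of monotone equilibrium problems and closed, uniformly asymptotically regular, generalized asymptotically quasi-$\phi$-nonexpansive mappings. The space is uniformly smooth and strictly convex with the Kadec–Klee property, and the common solution set is nonempty and bounded. We give a short proof of their strong convergence theorem, based on one identity evaluated at two points. Their statement needs one correction: the auxiliary equilibrium inequality must hold on the whole constraint set, as their proof assumes, and not only on the shrinking sets, as printed. A planar example shows that the printed version is false.

**Keywords:** Equilibrium problem, fixed point, generalized projection, quasi-$\phi$-nonexpansive mapping.

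## 1. Introduction

Many convex feasibility problems ask for a point that is fixed by a family of mappings and also solves a family of equilibrium problems. In infinite dimensions, averaging methods may approach such a point only weakly. A remedy going back to Haugazeau [8] is to project the starting point onto outer approximations of the solution set. Takahashi, Takeuchi and Kubota [14] used a decreasing sequence of such sets. Kimura and Takahashi [10] simplified the analysis in Banach spaces by first identifying the limit as the projection onto the intersection of these sets, using Mosco convergence; see also [9]. For asymptotically quasi-$\phi$-nonexpansive mappings and equilibrium problems in that setting, see [11].

In [10], the current iterate is averaged with one other point. Convergence of that point then follows from convergence of the iterate and of the average. The algorithm of Qin, Bin Dehaish, Latif and Cho [13] averages two points, neither of which is known to converge. They separate the two by a uniform convexity inequality of Xu's type [17] in the dual space. Such inequalities also handle the averages in [6] and in the recent paper [16].

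In this paper, we prove [13, Theorem 3.1], with the correction described below, without any such inequality. The gap in Jensen's inequality for the average does not depend on the point at which it is measured. Measured at a solution, it tends to zero. Measured at the limit, it then forces both averaged points to converge. The proof uses none of the four lemmas of [13]. In particular, it needs neither the variational characterization of the projection, nor resolvent theory, nor prior knowledge that the solution set is closed and convex. Mosco convergence is not needed either.

The idea of finding the limit first is taken from [10]. The identity for the gap is the known bias–variance identity for Bregman distances [1, 3], and the passage to equilibrium solutions is Minty's argument [4, 12]. Our contribution is the two-point use of the identity, which we have not seen in this setting, and the resulting short proof.

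**The correction.** As printed, [13, Theorem 3.1] imposes the auxiliary inequality (3.2) below only on the shrinking set $C_j$. Step 6 of its proof uses that inequality at every point of the constraint set $C$. The printed statement is false (Example 3.6), so we prove it with $C$ in place of $C_j$ in this inequality. All other hypotheses and the conclusion are unchanged. Proposition 3.5 gives what remains true of the printed version.

## 2. Preliminaries

Throughout, $B$ is a real, uniformly smooth and strictly convex Banach space with the Kadec–Klee property: $v_j\rightharpoonup v$ and $\|v_j\|\to\|v\|$ imply $v_j\to v$. The set $C\subset B$ is nonempty, closed and convex.

For a bifunction $F:C\times C\to\mathbb R$, put
$$Sol(F)=\{x\in C: F(x,y)\ge0,\ \forall y\in C\}.$$
We use the usual restrictions [4], for all $x,y,w\in C$:

- (R1) $F(x,x)=0$;
- (R2) $F(x,y)+F(y,x)\le0$;
- (R3) $\limsup_{s\downarrow0}F(sw+(1-s)x,y)\le F(x,y)$;
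- (R4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

We take the following textbook facts for granted [5]. The space $B$ is reflexive. Its dual $B^*$ is uniformly convex, hence strictly convex with the Kadec–Klee property. The duality mapping $J:B\to B^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a bijection.

Following Alber [2], let
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2 .$$
Expanding the terms gives
$$\phi(p,x)=\phi(p,y)+\phi(y,x)+2\langle p-y,Jy-Jx\rangle, \tag{2.1}$$
and the case $p=x$ reads
$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle. \tag{2.2}$$
When $\phi(\cdot,x)$ has a unique minimizer on a set $D$, we denote it by $Proj_Dx$.

Let $T:C\to C$ have fixed point set $Fix(T)\neq\emptyset$. We call $T$:

- *closed* if $v_j\to v$ and $Tv_j\to w$ imply $Tv=w$;
- *uniformly asymptotically regular* if $\sup_{x\in D}\|T^{j+1}x-T^jx\|\to0$ for each bounded $D\subset C$;
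- *quasi-$\phi$-nonexpansive* if $\phi(p,Tx)\le\phi(p,x)$ for all $p\in Fix(T)$ and $x\in C$;
- *generalized asymptotically quasi-$\phi$-nonexpansive* if there are $k_j\ge1$ and $\xi_j\ge0$, with $k_j\to1$ and $\xi_j\to0$, such that
$$\phi(p,T^jx)\le k_j\phi(p,x)+\xi_j,\qquad \forall p\in Fix(T),\ x\in C,\ j\ge1 .$$

We need three elementary lemmas. All are known in substance, and we prove them in full.

Let $X$ be $B$ or $B^*$, let $f\in X^*$, and put $h(v)=\|v\|^2-2f(v)$. This function is coercive, strictly convex and weakly lower semicontinuous. It therefore has a unique minimizer on each nonempty closed convex set. In particular, $Proj_D$ is defined for every such set $D\subset B$.

**Lemma 2.1** (cf. [9]). *Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $X$ with nonempty intersection $K$, and let $z$ minimize $h$ on $K$. If $v_j\in K_j$ and $\limsup_j h(v_j)\le h(z)$, then $v_j\to z$.*

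*Proof.* The sequence is bounded by coercivity. Any weak subsequential limit $w$ lies in $K$ and satisfies $h(w)\le h(z)$, so $w=z$. Thus $v_j\rightharpoonup z$. Since $f(v_j)\to f(z)$, the hypothesis gives $\limsup_j\|v_j\|\le\|z\|$. Hence $\|v_j\|\to\|z\|$, and the Kadec–Klee property applies. $\square$

**Lemma 2.2.** *For $v_j,z\in B$, the following are equivalent:* (i) $v_j\to z$; (ii) $\phi(z,v_j)\to0$; (iii) $Jv_j\to Jz$. *In particular, $J$ and each $\phi(p,\cdot)$ are continuous.*

*Proof.* By (2.2), (i) implies (ii). Condition (ii) says that $\{Jv_j\}$ is a minimizing sequence for $g\mapsto\|g\|^2-2\langle z,g\rangle$ on $B^*$, whose minimizer is $Jz$. Lemma 2.1 with $K_j=B^*$ gives (iii). Finally, (iii) and (2.2) give $\phi(v_j,z)\to0$, so Lemma 2.1 with $K_j=B$ and $f=Jz$ gives (i). $\square$

**Lemma 2.3** ([4, 12]). *Let $F$ satisfy* (R1), (R3) *and* (R4), *let $D\subset C$ be convex, and let $z\in D$. If $F(\mu,z)\le0$ for all $\mu\in D$, then $F(z,\mu)\ge0$ for all $\mu\in D$.*

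*Proof.* For $\mu_s=s\mu+(1-s)z$ with $0<s<1$,
$$0=F(\mu_s,\mu_s)\le sF(\mu_s,\mu)+(1-s)F(\mu_s,z)\le sF(\mu_s,\mu).$$
Divide by $s$ and use (R3). $\square$

## 3. Main results

**Theorem 3.1.** *Let $B$ be a uniformly smooth and strictly convex Banach space with the Kadec–Klee property, let $C\subset B$ be closed and convex, and let $\Omega$ be any nonempty index set. For each $i\in\Omega$, let $F_i$ satisfy* (R1)–(R4). *Let $T_i:C\to C$ be closed, uniformly asymptotically regular and generalized asymptotically quasi-$\phi$-nonexpansive, with sequences $\{k_{(j,i)}\}$ and $\{\xi_{(j,i)}\}$. Suppose that*
$$S=\bigcap_{i\in\Omega}\big(Fix(T_i)\cap Sol(F_i)\big)$$
*is nonempty and bounded. Let $r_{(j,i)}\ge\kappa>0$, and let $\alpha_{(j,i)}\in(0,1)$ satisfy $\liminf_j\alpha_{(j,i)}(1-\alpha_{(j,i)})>0$ for each $i$. Let $\{x_j\}$ be generated by*
$$\begin{cases}
x_0\in B,\quad C_{(1,i)}=C_1=C,\quad x_1=Proj_{C_1}x_0,\\
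Ju_{(j,i)}=(1-\alpha_{(j,i)})JT_i^jx_j+\alpha_{(j,i)}Jy_{(j,i)},\\
C_{(j+1,i)}=\{\nu\in C_{(j,i)}:\phi(\nu,u_{(j,i)})\le\phi(\nu,x_j)+\varepsilon_{(j,i)}\},\\
C_{j+1}=\bigcap_{i\in\Omega}C_{(j+1,i)},\\
x_{j+1}=Proj_{C_{j+1}}x_1,
\end{cases}\tag{3.1}$$
*where $\varepsilon_{(j,i)}=(k_{(j,i)}-1)\sup_{p\in S}\phi(p,x_j)+\xi_{(j,i)}$, and $y_{(j,i)}\in C$ satisfies*
$$r_{(j,i)}F_i(y_{(j,i)},\mu)\ge\langle y_{(j,i)}-\mu,Jy_{(j,i)}-Jx_j\rangle,\qquad\forall\mu\in C.\tag{3.2}$$
*Then $Proj_Sx_1$ exists, and $\{x_j\}$ converges strongly to it.*

*Proof.* We work with one arbitrary $i\in\Omega$ at a time and omit it from $T,F,y_j,u_j,\alpha_j,r_j,\varepsilon_j$. The symbol $C_j$ still denotes the full intersection. Put $t_j=T^jx_j$. The definitions of $\phi$ and $u_j$ give
$$(1-\alpha_j)\phi(\nu,t_j)+\alpha_j\phi(\nu,y_j)=\phi(\nu,u_j)+\delta_j,\qquad\forall\nu\in B,\tag{3.3}$$
where $\delta_j=(1-\alpha_j)\|t_j\|^2+\alpha_j\|y_j\|^2-\|u_j\|^2$ **does not depend on $\nu$**. Taking $\nu=u_j$ shows that $\delta_j\ge0$. The proof now has three steps.

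**Step 1.** *The set $K=\bigcap_jC_j$ contains $S$, and $x_j\to z:=Proj_Kx_1$.*

Each $C_j$ is closed and convex, because $\phi(\nu,u_j)-\phi(\nu,x_j)$ is continuous and affine in $\nu$. Suppose that $S\subset C_j$, as is true for $j=1$. Then $x_j$ is defined. For $p\in S$, (3.2) and (R2) give
$$\langle p-y_j,Jy_j-Jx_j\rangle\ge-r_jF(y_j,p)\ge r_jF(p,y_j)\ge0,$$
so $\phi(p,y_j)\le\phi(p,x_j)$ by (2.1). Also, $\phi(p,t_j)\le\phi(p,x_j)+\varepsilon_j$ by the assumption on $T$. Hence (3.3) at $\nu=p$ yields
$$\phi(p,u_j)+\delta_j\le\phi(p,x_j)+\varepsilon_j.\tag{3.4}$$
This holds for every $i$, so $S\subset C_{j+1}$. By induction, $S\subset K$. Since $z\in C_j$, we have $\phi(x_j,x_1)\le\phi(z,x_1)$. Lemma 2.1 with $f=Jx_1$ gives $x_j\to z$.

**Step 2.** *Both $t_j$ and $y_j$ converge to $z$.*

As $S$ and $\{x_j\}$ are bounded, $\varepsilon_j\to0$. Since $z\in C_{j+1}$, Lemma 2.2 gives
$$\phi(z,u_j)\le\phi(z,x_j)+\varepsilon_j\to0,$$
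and hence $u_j\to z$. Fix $p\in S$. Both $\phi(p,u_j)$ and $\phi(p,x_j)$ tend to $\phi(p,z)$, so (3.4) forces $\delta_j\to0$. Now (3.3) at $\nu=z$ reads
$$(1-\alpha_j)\phi(z,t_j)+\alpha_j\phi(z,y_j)=\phi(z,u_j)+\delta_j\to0 .$$
Both weights are bounded away from zero, so Lemma 2.2 gives $t_j\to z$ and $y_j\to z$.

**Step 3.** *$z=Proj_Sx_1$.*

Uniform asymptotic regularity gives $Tt_j-t_j=T^{j+1}x_j-T^jx_j\to0$. Thus $Tt_j\to z$, and $Tz=z$ because $T$ is closed. For $\mu\in C$, (R2), (3.2) and the continuity of $J$ give
$$F(\mu,y_j)\le-F(y_j,\mu)\le\kappa^{-1}\|\mu-y_j\|\,\|Jy_j-Jx_j\|\to0 .$$
So $F(\mu,z)\le0$ by (R4), and $z\in Sol(F)$ by Lemma 2.3. Since $i$ was arbitrary, $z\in S\subset K$. Being the unique minimizer of $\phi(\cdot,x_1)$ on $K$, the point $z$ is also its unique minimizer on $S$. $\square$

**Remark 3.2.** The theorem concerns any sequence satisfying (3.1) and (3.2), so its proof needs no existence result for $y_{(j,i)}$. These points do exist [4, 15]. For completeness, we recall the classical argument, which uses Fan's lemma [7]: *closed sets $M_\mu$, $\mu\in C$, in a Hausdorff topological vector space have a common point if one of them is compact and $\operatorname{conv}\{\mu_1,\dots,\mu_n\}\subset\bigcup_lM_{\mu_l}$ for every finite choice of $\mu_l\in C$.*

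Fix $j$ and $i$, and drop both indices. The bifunction
$$G(v,\mu)=2rF(v,\mu)+\phi(\mu,x)-\phi(v,x)$$
satisfies (R1)–(R4). The sets $M_\mu=\{v\in C:G(\mu,v)\le0\}$ are weakly closed. For $p\in S$, the set $M_p$ is weakly compact, since $\phi(v,x)\le\phi(p,x)$ on it. If a convex combination $v=\sum_l\lambda_l\mu_l$ lay in no $M_{\mu_l}$, then (R2) and (R4) would give $0=G(v,v)\le\sum_l\lambda_lG(v,\mu_l)<0$. So some $y$ lies in every $M_\mu$, and $G(y,\cdot)\ge0$ by Lemma 2.3. For $\mu_s=s\mu+(1-s)y$, (R4) and (2.1) give
$$0\le G(y,\mu_s)\le2s\big(rF(y,\mu)+\langle\mu-y,J\mu_s-Jx\rangle\big).$$
Dividing by $2s$ and letting $s\downarrow0$ yields (3.2).

**Remark 3.3.** That $S$ is closed and convex is now a consequence of the theorem. Indeed, start the algorithm at a point $x_0$ of the closed convex hull of $S$. Then $x_1=x_0\in K$, so $x_0=z\in S$.

For quasi-$\phi$-nonexpansive mappings, two of the hypotheses can be dropped.

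**Corollary 3.4.** *Let $B$, $C$, $F_i$, $\alpha_{(j,i)}$ and $r_{(j,i)}$ be as in Theorem 3.1. Let each $T_i$ be closed and quasi-$\phi$-nonexpansive, and suppose that $S\ne\emptyset$. Generate $\{x_j\}$ by* (3.1) *and* (3.2), *with $T_i$ in place of $T_i^j$ and with $\varepsilon_{(j,i)}=0$. Then $x_j\to Proj_Sx_1$.*

*Proof.* Repeat the proof with $t_j=Tx_j$. Boundedness of $S$ served only to control $\varepsilon_j$. In Step 3, $x_j\to z$ and $Tx_j\to z$ give $Tz=z$ directly. $\square$

We now turn to the algorithm exactly as printed in [13].

**Proposition 3.5.** *Keep the hypotheses of Theorem 3.1, except that $y_{(j,i)}\in C_j$ is required to satisfy* (3.2) *only for $\mu\in C_j$. Put $K=\bigcap_jC_j$. Then $S\subset K$, and $\{x_j\}$ converges strongly to $z=Proj_Kx_1$. For every $i$,*
$$T_iz=z\qquad\text{and}\qquad F_i(z,\mu)\ge0,\quad\forall\mu\in K.$$
*Moreover, $z=Proj_Sx_1$ if every $F_i$ has the property*
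$$p\in Sol(F_i),\ \ v\in C,\ \ F_i(v,p)\ge0\quad\Longrightarrow\quad v\in Sol(F_i).\tag{3.5}$$

*Proof.* Step 1 uses (3.2) only at $p\in S\subset C_j$, and Step 2 makes no further use of it. In Step 3, take $\mu\in K$ and apply Lemma 2.3 with $D=K$. If (3.5) holds, choosing $\mu=p\in S$ shows that $z\in S$, and Step 3 ends as before. $\square$

Property (3.5) holds when $F_i$ is strictly monotone, and when $F_i(x,y)=g_i(y)-g_i(x)$. Finally, we show that without an additional assumption the printed theorem fails, even in a Hilbert space.

**Example 3.6.** Let $B=C=\mathbb R^2$ with the Euclidean norm, and let $\Omega=\{1,2,\dots\}$. For every $i$, put
$$F_i\big((a,b),(c,d)\big)=ad-bc,\qquad T_i(a,b)=(a,|b|).$$
Each $F_i$ satisfies (R1)–(R4), and $Sol(F_i)=\{0\}$. Each $T_i$ is nonexpansive, satisfies $T_i^2=T_i$, and fixes $0$. So $S=\{0\}$, and we may take $k_{(j,i)}=1$ and $\xi_{(j,i)}=0$. Choose
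$$r_{(j,i)}=1,\qquad\alpha_{(1,i)}=\frac1{i+1},\qquad\alpha_{(j,i)}=\frac12\quad(j\ge2),\qquad x_0=x_1=(1,-1).$$
All hypotheses of [13, Theorem 3.1] hold.

The point $y_{(1,i)}=(0,-1)$ satisfies (3.2) on $C_1=\mathbb R^2$, since both sides equal $c$ at $\mu=(c,d)$. Writing $\alpha=\alpha_{(1,i)}$, we obtain $u_{(1,i)}=(1-\alpha,1-2\alpha)$ and
$$C_{(2,i)}=\{(a,b):2\alpha a-4(1-\alpha)b\le6\alpha-5\alpha^2\}.$$
Each of these sets contains $(1,0)$, because $\alpha\le\frac12$. Letting $i\to\infty$ shows that $C_2\subset\{(a,b):b\ge0\}$. The point of this half-plane nearest to $x_1$ is $(1,0)$, so $x_2=(1,0)$.

For every $(c,d)\in C_2$, we have $F_i(x_2,(c,d))=d\ge0$. Thus $y_{(2,i)}=x_2$ satisfies (3.2) for all $\mu\in C_2$, which is all that the printed algorithm requires. Since $T_ix_2=x_2$, it follows that $u_{(2,i)}=x_2$ and $C_3=C_2$. The same step repeats forever. Hence $x_j=(1,0)$ for all $j\ge2$, whereas $Proj_Sx_1=(0,0)$.
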